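# Local Generation Bias under the True Denoising Loss: Logarithmic Width and Permanent Trapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models often generate strings that break the grammar of their training data. Lu et al. (2025) trace this to a local generation bias, measured by the Local Dependency Ratio (LDR). Their main theorem concerns a linearized surrogate of the loss, and its proof needs a width exponential in the dimension $d$. We prove the bias for gradient flow on the true denoising loss, with the same network and initialization. For parity rules, and more generally for pairwise independent grammars with bounded third and fourth moments, width $O(\log d)$ suffices at every noise level. The LDR then approaches 1 at a dimension-free exponential rate until the loss has fallen by a constant. At low noise the bias is permanent: the LDR stays near 1 for all later times, and the network converges to a suboptimal coordinatewise denoiser. These results hold up to width $e^{cd}$. This limit is optimal up to the constant $c$, as we show by a grammar that also refutes the earlier theorem in its stated generality.

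## 1 Introduction

A diffusion model learns to remove noise from data and generates samples by applying this operation repeatedly (Ho et al., 2020). On images of text, it can produce convincing symbols in meaningless combinations. Lu et al. (2025) found that a model in this state denoises each symbol almost without looking at the others. To explain this, they studied a two-layer ReLU network trained on pairwise independent bits. Their Theorem 5.3 states that the LDR of a sufficiently wide network eventually exceeds any level below 1.

That theorem is about a surrogate loss, which approximates the real one only while the network output is negligible. Its proof also waits for a neuron to be initialized near an optimal direction, an event of probability $e^{-\Omega(d)}$. The following question is therefore left open.

***Does actual training make a network of moderate width local, and can further training undo this?***

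We follow a typical neuron instead of a rare one. In high dimension its motion reduces to a planar system, which converges to a local direction at every noise level. We then control the interactions between neurons, and at low noise we do so over an infinite time horizon. Our contributions are as follows.

**Locality under the True Loss:** At logarithmic width, the LDR exceeds $1-c$ after time $O(\log(1/c))$, uniformly in $d$ and in the region. Locality survives a constant decrease of the loss (Theorem 4.2). The resulting sampler violates parity with probability close to $1/2$ (Corollary 4.3).

**Permanent Trapping:** For $\bar\alpha_t\ge0.9$ and polynomially small initialization, the LDR remains high forever and tends to 1 (Theorem 4.4).

**A Sharp Width Limit:** The conclusion can fail beyond width $e^{Cd}$, even for the surrogate loss (Theorem 4.5). Theorem 4.2 recovers it at all large widths for parities of high degree.

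## 2 Related Work

**Locality and Hallucination.** The closest work is Lu et al. (2025). We take from it the model, the LDR, the invariance of local networks, the growth rate $K$, and an averaging argument for bounding $K$. Aithal et al. (2024) attribute hallucination to interpolation between modes. Kamb and Ganguli (2024) study the consequences of assuming a local score. Wang et al. (2026) measure experimentally when parity rules are learned.

**Learning Higher-Order Statistics.** Bardone et al. (2026) prove that a one-neuron denoiser trained by online SGD learns covariances before higher cumulants. Wang (2026) compares the costs of finding a hidden non-Gaussian direction for several classes of learners. These works bound samples and features. We study a network with many interacting neurons that has exact gradients and unlimited time.

**Small Initialization.** Early alignment was identified by Maennel et al. (2018); see also Lyu et al. (2021). Boursier and Flammarion (2024a,b) showed that it can trap a ReLU network at the linear least-squares fit of a finite dataset. Theorem 4.4 is an analogue for denoising. Here the inputs have full support, so no nonconstant neuron is exactly affine, and the trap lies at infinity in parameter space. Our Gaussian reduction adapts ideas on random projections from Diaconis and Freedman (1984) and Hall and Li (1993). Abbe et al. (2022) use a related dimension-free reduction of training dynamics.

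## 3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\sigma(y)=\max(y,0)$. Diffusion time is $t$ and training time is $\tau$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the parameters $\bar\alpha_t,r,\Lambda$ below. We write $f\asymp g$ if $cg\le f\le Cg$.

## 4 Distributions on a Hypercube: The True Training Dynamics

### 4.1 Preliminaries

Fix $\bar\alpha_t\in(0,1)$ and put $\mu=\sqrt{\bar\alpha_t}$ and $\nu=\sqrt{1-\bar\alpha_t}$. A grammar is the law of a string $x_0\in\{\pm1\}^d$. The noisy input is $x=\mu x_0+\nu\xi$ with independent $\xi\sim\mathcal N(0,I)$. The network and loss are
$$s^{(i)}_\theta(x)=\sum_{j=1}^m a_{ij}\,\sigma(w_{ij}\cdot x+b_{ij}),\qquad \mathcal L=\sum_{i=1}^d\mathcal L_i,\qquad \mathcal L_i=\mathbb E\big(\xi_i-s^{(i)}_\theta(x)\big)^2 .$$
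All parameters follow $\dot\theta=-\nabla\mathcal L$. Neurons are initialized independently, with $w_{ij}\sim\mathcal N(0,\sigma_{init}^2I)$, $b_{ij}\sim\mathcal N(0,r^2\sigma_{init}^2)$, and $a_{ij}=\pm|(w_{ij},b_{ij})|$ with a uniform sign. Here $r\ge0$ is fixed. We set $n_0=md\sigma_{init}^2$. The *surrogate flow* replaces $\mathcal L$ by $-2\mathbb E[\xi\cdot s_\theta(x)]$.

For a nonempty set $\mathcal R$ of coordinates,
$$LDR(\theta,\mathcal R)=\mathbb E\left[\frac{\sum_{i,k\in\mathcal R}(\partial_ks_\theta^{(i)}(x))^2}{\sum_{i\in\mathcal R}|\nabla s_\theta^{(i)}(x)|^2}\right].$$
Our results hold whichever value in $[0,1]$ is assigned to $0/0$.

**Assumption 4.1.** The bits of $x_0$ are uniform and pairwise independent. The number $\Lambda$ satisfies
$$\sup_{|u|=1}\mathbb E(u\cdot x_0)^4\le\Lambda,\qquad \max_i\sum_{k,l}\big(\mathbb E\,x_{0,i}x_{0,k}x_{0,l}\big)^2\le\Lambda .$$

The first sentence is the assumption of Lu et al. One may take $\Lambda=9/2$, in every dimension, for a parity rule of degree at least 3, for any family of such rules on disjoint sets, and for every 4-wise independent grammar. Indeed, the fourth moment is at most 3 for independent bits, disjoint rules of degree 4 add at most $3/2$, and the second quantity is at most 2.

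### 4.2 Logarithmic Width Gives High LDR

**Theorem 4.2.** *Under Assumption 4.1 there are constants $C,n_1,K_*>0$ with the following property. Let $d\ge C$ and $n_0\le1/C$. Suppose that either*

*(a) $m\le e^{d/C}$, or*

*(b) the grammar is $k$-wise independent for some $k\ge C$, and $m$ is arbitrary.*

*Put $\tau_*=\log(n_1/n_0)/(4K_*)$. With probability at least $1-de^{-m/C}-e^{-d/C}$, gradient flow on $\mathcal L$ satisfies the following for all $\mathcal R$ and $i$.*

1. *For $0\le\tau\le\tau_*$, we have $LDR(\theta(\tau),\mathcal R)\ge1-Ce^{-\tau/C}$.*
2. *For $\tau\ge\tau_*$, we have $\mathcal L_i\le1-1/C$ and $\mathbb E\,\partial_is^{(i)}_\theta\ge1/C$.*
3. *For $\tau_*\le\tau\le\tau_*+\sqrt{\log(1/n_0)}/C$, we have $\sup_x\sum_{k\ne i}(\partial_ks_\theta^{(i)}(x))^2\le n_0^{1/C}$.*

*For the surrogate flow, the bound in part 1 holds for all $\tau\ge0$.*

Thus width $C\log(d/\delta)$ gives failure probability at most $\delta+e^{-d/C}$. The initial loss is $\mathcal L_i=1+O(n_0)$, so parts 2 and 3 concern a network whose output is no longer negligible. This lets us analyze its samples.

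**Corollary 4.3.** *Under Assumption 4.1, fix $\delta,S>0$ and a finite DDPM schedule with positive sampling variances, with one network per step. There is $C$, depending also on these choices, such that the following holds with probability at least $1-\delta$ when $d\ge C$, $C\log d\le m\le e^{d/C}$ and $n_0\le d^{-C}$. If each network is stopped in its interval $[\tau_*,\tau_*+S]$, the generated sample $\hat x$ is within total variation $\delta$ of a product law. Moreover, for every nonempty $I$,*
$$\Big|\Pr\Big[\prod_{i\in I}\operatorname{sgn}\hat x_i=1\Big]-\frac12\Big|\le\delta .$$

### 4.3 At Low Noise the LDR Never Comes Down

**Theorem 4.4.** *Under Assumption 4.1, let $\bar\alpha_t\ge0.9$. There is $C$ such that if $d\ge C$, $m\le e^{d/C}$ and $\sigma_{init}\le(md)^{-C}$, then with probability at least $1-de^{-m/C}-e^{-d/C}$, gradient flow on $\mathcal L$ satisfies*
$$LDR(\theta(\tau),\mathcal R)\ge1-Ce^{-\tau/C}-\sigma_{init}^{1/C}\qquad\text{for all }\tau\ge0\text{ and all }\mathcal R .$$
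*As $\tau\to\infty$, we have $LDR(\theta(\tau),\mathcal R)\to1$ and $s_{\theta(\tau)}(x)\to\nu x$ in $L^2$.*

The limit is the best linear denoiser. It is not optimal even among local functions, since $\mathbb E[\xi_i\mid x_i]$ is nonlinear. Alignment places every ReLU kink outside the two clusters of $x_i$. The residual then pushes the kinks further out and contracts the weights on all other coordinates.

### 4.4 Exponential Width Can Break the Bias

**Theorem 4.5.** *For every sufficiently small $\nu$ and every $r>0$ there is $C$ with the following property. For each $d\ge C$ there are a grammar satisfying Assumption 4.1 with $\Lambda\le C$ and a number $c_d>0$ such that, for every $m$, with probability at least $1-\exp(-me^{-Cd})$, the surrogate flow has*
$$LDR(\theta(\tau),\{1\})\le1-c_d\qquad\text{for all large }\tau .$$
*At each fixed large $\tau$, the true flow obeys the same bound once this initialization is scaled down enough.*

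The width limit in case (a) therefore cannot be raised to $e^{\omega(d)}$. Fixing $d$ and letting $m\to\infty$ contradicts Theorem 5.3 of Lu et al. as stated. The Jensen step in its proof treats the contribution of the other bits as having the same law for both values of $x_{0,i}$. Pairwise independence does not ensure this.

## 5 Discussion

**What remains open?** We treat population gradient flow in large dimension, and our constants depend on the noise level. We do not know whether locality is permanent for $\bar\alpha_t<0.9$. Corollary 4.3 concerns the signs of a sample and does not say that its entries are close to $\pm1$. Lu et al. observe eventual escape at $d\in\{8,16\}$ and $m=2000$, a small-dimensional, very wide regime that Theorem 4.4 does not address.

## 6 Conclusion

Local generation bias occurs in the true denoising dynamics at logarithmic width. At low noise it withstands unlimited training. Under pairwise independence and bounded moments, the widths for which the bias can be guaranteed extend to $e^{\Theta(d)}$ and in general no further.

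## A Appendix

### A.1 Basic estimates

The outputs evolve independently, so we study $f=s_\theta^{(1)}$ and $L=\mathcal L_1$. Write $x=(x_1,x_\perp)$, $\tilde x=(x,1)$, $\varepsilon_j=\operatorname{sgn}a_j$ and
$$z_j=(w_j,b_j)=(\varepsilon_jp_j,v_j,b_j),\qquad \hat z_j=z_j/|z_j|,\qquad N=\sum_ja_j^2,\qquad V=\sum_j|v_j|^2 .$$
A vector is *local* if $v=0$. Setting the $v$ components to zero turns $z$ and $f$ into $\bar z$ and $\bar f$. Put $\psi=\xi_1-f$ and $\sigma_j'=\sigma'(z_j\cdot\tilde x)$. By Gaussian integration by parts,
$$K(z):=\mathbb E[\xi_1\sigma(z\cdot\tilde x)]=\nu w_1\,\mathbb E\,\Phi\Big(\frac{b+\mu w\cdot x_0}{\nu|w|}\Big).\tag{1}$$
This function is 1-homogeneous and 1-Lipschitz. By Assumption 4.1, its first three derivatives have dimension-free operator norms on each set $\{|w|\ge c,\ |z|\le C\}$.

The flow is
$$\dot z_j=2a_jg_j,\qquad\dot a_j=2z_j\cdot g_j,\qquad g_j=\mathbb E[\psi\sigma_j'\tilde x]=\nabla K(z_j)-\mathbb E[f\sigma_j'\tilde x].$$
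It preserves $|a_j|=|z_j|$. The vector field is smooth when all $z_j\ne0$, and $|g_j|\le\sqrt L$. Hence the solution is unique and global, and the signs $\varepsilon_j$ never change.

We have $\mathbb E\tilde x\tilde x^\top=I$ and $\mathbb E[x_\perp\mid x_{0,1},\xi_1]=0$. Cauchy–Schwarz gives
$$\|f\|\le N,\qquad\|f-\bar f\|\le\sqrt{NV},\qquad\sup_x|\nabla_\perp f|\le\sqrt{NV},$$
$$\dot N=4\mathbb E[\psi f]\le\min\Big(1,\ 4\sum_ja_j^2\varepsilon_jK(\hat z_j)\Big).\tag{2}$$

**Lemma A.1.** *Let $G=G(x_{0,1},\xi_1)$ satisfy $|G|\le1+|\xi_1|$. For $z\neq0$ and local $y\ne0$,*
$$\big|\mathbb E[G\,(\sigma'(z\cdot\tilde x)-\sigma'(y\cdot\tilde x))\,\tilde x]\big|\le C\frac{|z-y|}{|y|},\qquad\big|\mathbb E[G\sigma'(z\cdot\tilde x)x_\perp]\big|\le C\frac{|v|}{|z|}.$$

*Proof.* Normalize $|y|=1$. If the activations differ, then
$$Z:=|y\cdot\tilde x|/\sqrt{1+x_1^2}\le|z-y|+|v\cdot x_\perp| .$$
Given $(x_0,\xi_\perp)$, the angle $\arctan x_1$ has bounded density, even after weighting by $(1+|\xi_1|)^2$. So the weighted probability of $Z\le\eta$ is at most $C\eta$. The component of the first expectation along a unit vector $u$ is therefore at most
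$$C\,\mathbb E\big[(|z-y|+|v\cdot x_\perp|)(1+|u_\perp\cdot x_\perp|)\big]\le C|z-y| .$$
The second expectation vanishes at $\bar z$. Apply the first bound with $y=\bar z$ if $|v|\le|\bar z|$, and Cauchy–Schwarz otherwise. ∎

**Lemma A.2.** *Suppose that for some $n,\delta>0$, every output satisfies $\sup_x\sum_{k\ne i}(\partial_ks^{(i)})^2\le\delta n^2$ and $\Pr[\partial_is^{(i)}<n]\le\delta$. Then $LDR(\theta,\mathcal R)\ge1-4\delta$ for every $\mathcal R$.*

*Proof.* By Markov's inequality, with probability at least $1-2\delta$ at least half of the $i\in\mathcal R$ have $\partial_is^{(i)}\ge n$. On this event the ratio defining the LDR is at least $1-2\delta$. ∎

### A.2 One neuron in the Gaussian model

Let $K^G$ be $K$ with $x_{0,\perp}$ replaced by an independent standard Gaussian vector. The two functions agree on local vectors. For $z=(p,v,b)$ put
$$\rho=|v|,\quad\ell^2=\nu^2p^2+\rho^2,\quad A=\mu p/\ell,\quad B=b/\ell,\quad P=\tfrac12\big(\Phi(B+A)+\Phi(B-A)\big).$$
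Then $K^G=\nu pP$.

**Lemma A.3.** *There is $D_*>0$, depending only on $\nu$, such that $z_*=(1,0,D_*)/\sqrt{1+D_*^2}$ and $K_*=K(z_*)$ satisfy the following.*

1. *If $\dot z=2|z|\nabla K^G(z)$ and $z(0)=(0,v,0)$ with $|v|=1$, then $z/|z|\to z_*$.*
2. *$\nabla K(z_*)=K_*z_*$ and $\nabla^2K(z_*)\preceq(K_*-c)I$.*
3. *$z_*$ is the unique maximizer of $K$ among local unit vectors, and $K_*>\nu/2$.*
4. *If $\nu^2\le0.1$, then $D_*>1/\mu$.*

*Proof.* **Step 1: the planar system.** Put $u=A-B$ and $\bar\phi=\frac12(\phi(A+B)+\phi(u))$. Define
$$\vartheta=\tanh(AB),\quad M=\frac P{\bar\phi},\quad J=B(A\vartheta-B),\quad\Pi=\frac{BM}{A^2}-\frac{\vartheta B}{A},\quad\Xi=\Pi-J .$$
Note that $J\le Bu$ for $A,B>0$, and that $A^2\Pi+J=BM-B^2$. The partial derivatives of $P$ in the variables $(p,b,\ell)$ are $(\bar\phi/\ell)(-\mu\vartheta,\,1,\,A\vartheta-B)$.

For $\tau>0$ we have $K^G>0$, hence $p>0$ and $\dot b>0$. Using a prime for $d/d\log b$, the chain rule gives
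$$(\log\rho)'=J,\qquad(\log p)'=J+\mu^2\Xi,$$
$$(\log A)'=(\mu^2-\nu^2A^2)\Xi,\qquad(\log B)'=1-J-\nu^2A^2\Xi .\tag{3}$$
Here $\nu^2A^2\le\mu^2$, with equality exactly when $\rho=0$.

**Step 2: critical points.** We claim that if $B>0$, $0<u\le4/3$, and either $u\ge1/2$ or $Bu\ge1/2$, then
$$BM<A^2+B^2+1 .\tag{4}$$
Let $R(u)=(1+\Phi(-u))/\phi(u)$. Since $\bar\phi=\phi(u)/(1+\vartheta)$, we have $M\le\frac{1+\vartheta}2R(u)\le R(u)$. The function $R$ is convex, being the sum of $1/\phi$ and the Mills ratio. Also $R(0)<3.77$, $R(1/2)<3.72$ and $R(4/3)<6.66$.

The right side of (4), divided by $B$, equals $2u+2B+(1+u^2)/B$. For $u\ge1/2$ this is at least $4u+2$, which exceeds $R(u)$ by convexity. For $u\le1/2$ and $Bu\ge1/2$ it is at least $4u+1/u\ge4>R(u)$. This proves (4).

Consider a critical point of $K^G$ on the sphere with $p>0$. Its gradient is a positive multiple of $z$. So $b>0$, and each nonzero coordinate has logarithmic derivative 1.

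- If $\rho>0$, this gives $J=\Pi=1$.
- If $\rho=0$, it gives $A^2\Pi+J=1+A^2$.

In both cases $BM=A^2+B^2+1$. By (4), every such critical point with $u\le4/3$ has $Bu<1/2$. In particular $J<1$, so the point is local.

**Step 3: an invariant region.** We show that the trajectory satisfies
$$B\ge A^2/6\ \text{ when }A\le2,\qquad u\le4/3\ \text{ when }A\ge2 .$$
These conditions imply $u\le4/3$ throughout. They hold for small $\tau$, because $B/A^2\to\phi(0)/\mu^2>1/6$ as $\tau\downarrow0$. We check that the field points strictly inward on both boundary pieces, including their common endpoint.

*The piece $u=4/3$, $A\ge2$.* By (3), $u'=(A\mu^2-u\nu^2A^2)\Xi-B(1-J)$. For fixed $A,B$ this is affine in $\nu^2\in[0,1/(1+A^2)]$. At the right endpoint, its negativity is exactly (4). At the left endpoint it equals
$$B\big[M/A-1-\vartheta-u(A\vartheta-B)\big].$$
We have $M/A-1-\vartheta\le0.665(1+\vartheta)\le1.33$. Since $B\ge2/3$, we also have $A(1-\vartheta)\le2Ae^{-4A/3}<0.28$. Hence $u(A\vartheta-B)>\frac43(\frac43-0.28)>1.4$, and $u'<0$.

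*The piece $B=A^2/6$, $A\le2$.* Here $J\le Bu\le8/9$ and
$$(\log(B/A^2))'=1-J-(2\mu^2-\nu^2A^2)\Xi .$$
The coefficient $2\mu^2-\nu^2A^2$ lies in $[0,2]$. So it suffices to show $2\Xi<1-J$, which is equivalent to $M<3+A\vartheta+3J$. With $X=A^2\in(0,4]$ and $y=AB$, multiplying by $\cosh y$ turns this into
$$\sqrt{2\pi}\,P\,e^{X/2+X^2/72}<3(1-B^2)\cosh y+(A+3y)\sinh y .\tag{5}$$
For the left side,
$$P-\tfrac12=\phi(A)\int_0^Be^{-s^2/2}\cosh(As)\,ds\le B\phi(A)e^{y^2/6}\le\tfrac{\phi(0)}6Xe^{-23X/54}<0.058 .$$
So the left side of (5) is less than $E(X)=1.4\,e^{X/2+X^2/72}$. Using $\cosh y\ge1+y^2/2$ and $\sinh y\ge y+y^3/6$, the right side is at least
$$Q(X)=3+\frac{X^2}{12}+\frac{X^3}8+\frac{X^6-X^5}{2592}.$$
For $X\le1.4$ we have $E<2.9<3\le Q$. On $[1.4,4]$ both functions are convex. On each interval below it is therefore enough that a tangent of $Q$ exceed $E$ at both endpoints.

| Interval | Tangent at | Tangent at endpoints, rounded down | $E$ at endpoints, rounded up |
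|---|---|---|---|
| $[1.4,2.4]$ | 2 | 3.21, 5.09 | 2.90, 5.04 |
| $[2.4,3]$ | 2.7 | 5.13, 7.18 | 5.04, 7.11 |
| $[3,3.5]$ | 3.25 | 7.20, 9.76 | 7.11, 9.56 |
| $[3.5,4]$ | 3.75 | 9.74, 13.35 | 9.56, 12.92 |

This proves (5).

**Step 4: the limit.** The direction $z/|z|$ follows gradient ascent of $K^G$ on a 2-sphere, and for $\tau\ge1$ it stays in a compact subset of $\{p>0\}$. Its limit points are thus critical points with $u\le4/3$. By Step 2 they are local.

A local critical point is also critical for $K$, since $\nabla_vK=0$ on local vectors. Differentiating $\nabla K=\mathbb E[\xi_1\sigma'(z\cdot\tilde x)\tilde x]$ there gives
$$\nabla^2K=-\sum_\pm\frac{(B\pm A)\,\phi(B\pm A)}{2\nu p}\ \mathbb E\big[\tilde x\tilde x^\top\mid x_1=-b/p,\ x_{0,1}=\pm1\big].$$
If $u\le0$, this matrix is negative semidefinite. If $u>0$, then $b/p<\mu$, so both conditional matrices have norm at most 2. Criticality gives $K=\bar\phi/b\ge\phi(u)/(2b)$, and hence $\nabla^2K\preceq2Bu\,K I$. For $u\le4/3$ we know that $2Bu<1$.

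Let $k(D)=K(1,0,D)/(\nu\sqrt{1+D^2})$. We have shown that each critical point of $k$ in $[\mu-4\nu/3,\infty)$ is a strict local maximum. There is therefore exactly one, which we call $D_*$, and it maximizes $k$ on this interval. This proves parts 1 and 2.

For part 3, note that $k\le1/2=k(0)$ on $(-\infty,0]$. This settles the case $\mu\le4\nu/3$. Otherwise, for $D<\mu-4\nu/3$ we have $k(D)\le(1+\Phi(-4/3))/2<0.55$, whereas $k(\mu+\nu/2)\ge(\Phi(3)+\Phi(1/2))/3>0.56$.

For part 4, $k'(D)$ has the sign of $\bar\phi/\nu-DP/(1+D^2)$. At $D=1/\mu$ the first term is at least $\phi(1/3)/(2\nu)>0.59$, and the second is at most $1/2$. ∎

### A.3 Typical neurons follow the Gaussian model

For a unit vector $u\in\mathbb R^{d-1}$, let $z^G_\varepsilon(\tau;u)=(\varepsilon p(\tau),\rho(\tau)u,b(\tau))$, where $(p,\rho,b)$ is the trajectory of Lemma A.3. It solves $\dot z=2\varepsilon|z|\nabla K^G(z)$.

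**Lemma A.4.** *For all $\tau_1,\eta>0$ there is $C'$ such that, for $d\ge C'$, each neuron is independently "typical" with probability at least $1-e^{-d/C'}$. Typicality depends only on the neuron's initialization. If $N(0)\le1/C'$, it implies*
$$\sup_{\tau\le\tau_1}\Big|\frac{z_j(\tau)}{\sigma_{init}\sqrt d}-z^G_{\varepsilon_j}\Big(\tau;\frac{v_j(0)}{|v_j(0)|}\Big)\Big|\le\eta .$$

*Proof.* Constants here may depend on $\tau_1$. Let $n=d-1$, and let $X,X'$ be independent copies of $x_{0,\perp}$ given $x_{0,1}=\pm1$. Then $|X|^2=n$, $\mathbb EX=0$, and $\mathbb EXX^\top=I\pm\Gamma$ with $\|\Gamma\|_F^2\le\Lambda$. The overlap $O=X\cdot X'/n$ satisfies $\mathbb EO^4\le2\Lambda/n^2$.

Let $H$ be bounded and Lipschitz, with orthonormal Hermite coefficients $H_k$. For $u\sim\mathcal N(0,I/n)$, the variables $u\cdot X$ and $u\cdot X'$ are conditionally standard normal with correlation $O$. Hence
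$$\mathbb E_u\big(\mathbb E_XH(u\cdot X)-H_0\big)^2=\sum_{k\ge1}H_k^2\,\mathbb EO^k\le Cn^{-1/2},$$
$$\mathbb E_u\big|\mathbb E_X[H(u\cdot X)X]-H_1(I\pm\Gamma)u\big|^2=n\sum_{k\ge2}H_k^2\,\mathbb EO^{k+1}\le Cn^{-1/2}.$$
Also $\mathbb E|\Gamma u|^2\le\Lambda/n$. Replacing $u$ by $u/|u|$ costs $O(n^{-1/2})$ in $L^2$.

For Gaussian $X$ and unit $u$, the two expectations over $X$ equal $H_0$ and $H_1u$. By (1), $\nabla K(z_\varepsilon^G(\tau;u))$ is a combination, with bounded coefficients, of a bounded number of such expectations. Therefore
$$\mathrm{Err}(u)=\int_0^{\tau_1}\big|\nabla K-\nabla K^G\big|\big(z^G_\varepsilon(\tau;u)\big)\,d\tau$$
has mean at most $Cd^{-1/4}$ on the unit sphere. It is also $C$-Lipschitz. By Lévy's concentration inequality, it exceeds its mean by $\eta'$ with probability at most $2e^{-cd\eta'^2}$.

Call a neuron typical if $\mathrm{Err}\le2\eta'$ and its rescaled initial value is within $\eta'$ of $(0,u,0)$. The second condition also fails with exponentially small probability. On $[0,\tau_1]$, (2) gives $|\mathbb E[f\sigma_j'\tilde x]|\le N(0)e^{4\tau_1}$. Grönwall's inequality bounds the deviation by $C(\eta'+N(0))$, and we take $\eta'$ small. ∎

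### A.4 Proof of Theorem 4.2

**Step 1: attracting caps.** Let $z_*^\varepsilon$ be $z_*$ with its first coordinate multiplied by $\varepsilon$. Lemma A.3 also applies to the grammar with its first bit negated. By the bound on third derivatives, there are constants $\delta_0>0$ and $0<\kappa<K_*/2$ such that, within distance $\delta_0$ of $z_*^\varepsilon$,
$$\varepsilon\nabla^2K\preceq(K_*-2\kappa)I,\qquad\varepsilon K\ge K_*-\kappa,\qquad\varepsilon w_1\ge c,\qquad b\ge c .$$
Let $U_\varepsilon$ be the set of unit vectors in this ball, and let $F(z)=\nabla K(z)-K(z)z$ be the spherical gradient. Taylor's formula gives, for $z,y\in U_\varepsilon$,
$$\varepsilon K(z)\le K_*,\qquad\varepsilon(F(z)-F(y))\cdot(z-y)\le-\kappa|z-y|^2,\qquad\varepsilon v\cdot\nabla_vK(z)\le(K_*-2\kappa)|v|^2 .\tag{6}$$
The velocity of $\hat z_j$ is within $2N$ of $2\varepsilon_jF(\hat z_j)$. So there is a constant $0<N_1<K_*/6$ such that no neuron leaves its cap while $N\le3N_1$.

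**Step 2: a gap in case (b).** We claim that, after decreasing $\kappa$, we have $\varepsilon K\le K_*-\kappa$ on the sphere outside $U_\varepsilon$. Take $\varepsilon=1$. Parts 2 and 3 of Lemma A.3 give $K(y)\le(K_*-2c)|y|+2c\,y\cdot z_*$ for all local $y$.

For a unit vector $z=(p,v,b)$, average this inequality over $y=(p,0,b+v\cdot x_\perp)$. Since $\mathbb E|y|\le1$,
$$\mathbb EK(y)\le K_*-c|z-z_*|^2 .$$
Moreover, $|K(z)-\mathbb EK(y)|$ is at most the Wasserstein-1 distance between the two laws of $v\cdot x_\perp$ given $x_{0,1}=\pm1$.

Under $k$-wise independence these laws share their first $k-1$ moments, and the even ones are at most those of $\mathcal N(0,1)$. Along any sequence of such pairs with $k\to\infty$, a subsequence converges in Wasserstein-1 distance to two laws with identical sub-Gaussian moments. These laws coincide. So the distance tends to 0 uniformly as $k\to\infty$, which proves the claim.

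**Step 3: growth.** By Lemmas A.3 and A.4 there is a constant $\tau_0$ at which typical neurons have $\hat z_j\in U_{\varepsilon_j}$ and $a_j^2\asymp n_0/m$. By Gaussian concentration, Hoeffding's inequality and a union bound, the following hold for every output with the stated probability:

- $N(0)\le2n_0$;
- each sign has at least $m/4$ typical neurons;
- in case (a), all neurons are typical.

Let $n(\tau)=n_0e^{4K_*\tau}$. For $\tau\ge\tau_0$ and while $N\le N_1$, every neuron has $\varepsilon_jK(\hat z_j)\le K_*$. Then (2) gives $N\le Cn(\tau)$. Choose $n_1$ with $Cn_1<N_1$. It follows that $N\le N_1$ up to time $\tau_*$ and that $\int_0^{\tau_*}N\le C$.

For a typical neuron, $\delta_j=|\hat z_j-z_*^{\varepsilon_j}|$ satisfies $\dot\delta_j\le-2\kappa\delta_j+2N$, so $\int_{\tau_0}^{\tau_*}\delta_j\le C$. Since $\frac d{d\tau}\log a_j^2=4K_*+O(\delta_j+N)$,
$$a_j^2\asymp n(\tau)/m\qquad\text{on }[\tau_0,\tau_*].\tag{7}$$

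**Step 4: the non-local mass.** Let $W$ be the sum of $|v_j|^2$ over neurons inside their caps and of $a_j^2$ over the others. Then $V\le W$, and $W$ can only jump downward. Lemma A.1, applied to $\bar f$, gives
$$|\mathbb E[f\sigma_j'x_\perp]|\le\sqrt{NV}+CN|v_j|/|a_j| .$$
Together with (6) and Step 2, this yields $\dot W\le(4K_*-4\kappa+CN)W$. Hence $W\le Cn(\tau)e^{-4\kappa\tau}$, and $|\nabla_\perp f|^2\le Cn(\tau)^2e^{-4\kappa\tau}$.

A typical neuron with $\varepsilon_jx_1\ge0$ is active unless $|v_j\cdot x_\perp|\ge b_j\ge c|a_j|$. All neurons in caps contribute nonnegatively to $\partial_1f$. By (7),
$$\partial_1f(x)\ge cn(\tau)-C\sum_j(v_j\cdot x_\perp)^2-W .$$
Markov's inequality gives $\Pr[\partial_1f<cn(\tau)/2]\le Ce^{-4\kappa\tau}$. Lemma A.2 now proves part 1, with times before $\tau_0$ covered by enlarging $C$. For the surrogate flow the interaction terms are absent, and the argument applies at all times.

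**Step 5: after $\tau_*$.** At time $\tau_*$ we have $c\le N\le N_1$ and $W\le Cn_0^{c}$. For small $n_0$,
$$1-L=2\sum_ja_j^2\varepsilon_jK(\hat z_j)-\|f\|^2\ge K_*(N-W)-2W-N^2\ge c .$$
The loss is nonincreasing, and $\nu\,\mathbb E\partial_1f=\mathbb E[\xi_1f]\ge(1-L)/2$. This proves part 2.

Lemma A.1, applied to $\xi_1-\bar f$, gives $\dot V\le C(1+N)V$ at all times. Since $\dot N\le1$,
$$V(\tau_*+S)\le Cn_0^{c}\,e^{C(1+S)^2}.\tag{8}$$
Part 3 follows from $|\nabla_\perp f|^2\le NV$. ∎

### A.5 Symmetric solutions and the proof of Corollary 4.3

A *symmetric solution* is a two-neuron gradient flow with $z^\circ_\pm=(\pm p,0,b)$ and $a^\circ_\pm=\pm|z^\circ_\pm|$. The flow preserves this form, because $\mathbb E[x_\perp\mid x_{0,1},\xi_1]=0$ and $(x_1,\xi_1)$ has a symmetric law. Its output $f^\circ$ is an odd function of $x_1$.

Let $N^\circ$ be its mass, and let $N_\pm$ be the masses of the two sign classes of the actual network. Define
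$$\Delta=\max_j|\hat z_j-\hat z^\circ_{\varepsilon_j}|,\qquad\iota=\max_\pm|\log(2N_\pm/N^\circ)| .$$
If $\iota\le1$, then $\|f-f^\circ\|\le CN^\circ(\Delta+\iota)$.

**Lemma A.5.** *Fix $\eta,S>0$. In case (a) of Theorem 4.2, with $C$ enlarged in terms of $\eta$ and $S$, each output also has a symmetric solution with $\Delta+\iota\le\eta$ on $[\tau_*,\tau_*+S]$. This solution starts from the directions $z_*^\pm$ before time $\tau_*$. At time $\tau_*$ it satisfies $\hat z^\circ_+\in U_+$ and $c\le N^\circ\le3N_1$, with $c$ independent of $\eta$ and $S$.*

*Proof.* Given $\eta'>0$, Lemmas A.3 and A.4 provide a time $\tau_1$ at which all directions are within $\eta'$ of $z_*^\pm$ and all $a_j^2$ agree up to a factor $1+\eta'$. By Hoeffding's inequality, the sizes of the sign classes also agree up to such a factor. Start the symmetric solution at time $\tau_1$, with directions $z_*^\pm$ and $N^\circ=N$.

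On $[\tau_1,\tau_*]$, while $\iota\le1$, we have $N^\circ\le3N$, so this solution stays in the caps. By (6) and Lemma A.1,
$$\dot\Delta\le-2\kappa\Delta+CN(\Delta+\iota),\qquad\dot\iota\le C\Delta+CN(\Delta+\iota).$$
For a large constant $C_0$, the quantity $\iota+C_0\Delta$ thus grows at relative rate at most $CN$. Since $\int N\le C$, it remains at most $C\eta'$.

On $[\tau_*,\tau_*+S]$ the masses are bounded. Lemma A.1 and Grönwall's inequality then cost a further factor depending only on $S$. Take $\eta'$ small. ∎

*Proof of Corollary 4.3.* Consider the sampler in which each output $f$ is replaced by $\bar f$. Its coordinates are independent. They have bounded second moments, since $|\bar f|\le N\sqrt{1+x_1^2}$.

Both samplers have Gaussian transitions with the same variances, and $|f-\bar f|\le\sqrt{NV}\,|x|$. By the chain rule for relative entropy and (8), the relative entropy of the local sampler with respect to the true one is at most $Cd^2n_0^{c}$. Pinsker's inequality gives the first claim.

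Next compare one coordinate of the local sampler with the chain driven by the functions $f^\circ$, whose law is symmetric. Since $|\bar f-f^\circ|\le C\eta\sqrt{1+x_1^2}$, the same argument shows that the mean sign of this coordinate is $O(\eta)$. Independence gives the second claim. ∎

### A.6 Proof of Theorem 4.4

Put $\chi=\xi_1-\nu x_1=\mu(\mu x_1-x_{0,1})/\nu$. Then $\mathbb E[\chi\tilde x]=0$, and $\chi$ has the sign of $x_1$ when $|x_1|>1/\mu$. Moreover,
$$L=\mu^2+\|f-\nu x_1\|^2-2\sum_ja_j\,\mathbb E[\chi\,\sigma(-z_j\cdot\tilde x)].\tag{9}$$
We write $g_j=h-\omega_j$, where $h=\mathbb E[\psi\tilde x]$ and $\omega_j=\mathbb E[\psi\tilde x;\ z_j\cdot\tilde x<0]$.

#### A.6.1 The symmetric dynamics

**Lemma A.6.** *Let $\nu^2\le0.1$. If a symmetric solution starts with $p>0$, $D:=b/p\ge D_*$ and $L<1$, then these conditions persist, $D\to\infty$, $L\to\mu^2$, and $f\to\nu x_1$ in $L^2$.*

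*Proof.* We have $f=\lambda\,(2x_1-\operatorname{sgn}(x_1)(|x_1|-D)_+)$ with $\lambda=|a|p$. From $1-L\le2\nu\,\mathbb E\partial_1f\le4\nu\lambda$ and $\lambda\le\|f\|\le2$, the amplitude $\lambda$ stays in a compact subset of $(0,\infty)$. Next,
$$\dot D=\frac{2|a|}p\,\mathbb E\big[(\xi_1-f)(1-Dx_1);\ x_1>-D\big].$$
At $D=D_*$ the contribution of $\xi_1$ vanishes by criticality. The contribution of $-f$ is positive on $|x_1|<D$ by oddness, and positive on $x_1>D$ because $D_*>1$. So $D\ge D_*>1/\mu$ persists. Formula (9) becomes
$$L=\mu^2+\|f-\nu x_1\|^2+2\lambda\,\mathbb E\big[|\chi|(|x_1|-D)_+\big].\tag{10}$$

This region contains no stationary point. At such a point $\mathbb E[\psi f]=0$, and $\mathbb E[\psi;x_1>D]=0$ by symmetry. Since $\mathbb E[\chi f]\le0$, the first identity gives $\lambda\le\|f\|\le\nu$. Since $D>\mu$, we have $\mathbb E[\xi_1\mid x_1>D]\ge\sqrt{2/\pi}$. On $x_1>D$ we have $f\le2\nu(\mu+\nu\xi_1)$, so
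$$\mathbb E[\psi\mid x_1>D]\ge(1-2\nu^2)\sqrt{2/\pi}-2\nu\mu\ge0.8\sqrt{2/\pi}-0.6>0 .$$
This contradicts the second identity.

Choose times tending to infinity along which $\nabla L\to0$. Along them $D\to\infty$, as otherwise a subsequence would converge to a stationary point. Then $g_\pm\to0$ and $\omega_\pm\to0$, so $h\to0$. This gives $2\lambda\to\nu$ and $L\to\mu^2$. Since $L$ is monotone, the last two terms of (10) tend to 0 along all times. ∎

#### A.6.2 A trap for the full network

Let $D_j=b_j/p_j$ and $D=D_1$. Put $q(D)=\Pr[x_1>D]$ and $\gamma(D)=D^2q(D)$. The *trap* is the set of parameters with all $p_j>0$ and

- (T1) $D\ge D_0$, $\ N\ge\nu D/2$, $\ L\le\mu^2+\eta_0$;
- (T2) $D\,|D_j-D_l|\le C_1$ for all $j,l$;
- (T3) $|h|\le C_2\gamma(D)$;
- (T4) $\Omega:=dN^8V/\min_ja_j^2\le1$.

**Lemma A.7.** *The constants $C_1,C_2,D_0,\eta_0$ can be chosen, in this order, so that the trap is forward invariant. Inside it $\Omega$ is nonincreasing, $D\to\infty$, and $f\to\nu x_1$ in $L^2$.*

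*Proof.* Here $o(1)$ refers to $D\to\infty$ with $C_1,C_2$ fixed, uniformly in $m$ and $d$. We abbreviate $q=q(D)$ and $\gamma=\gamma(D)$. We use the Gaussian tail estimates $-q'\asymp Dq$ and $q(D+s/D)=(e^{-s/\nu^2}+o(1))q$ for bounded $s$.

*Estimates inside the trap.* By (T1), (T2) and (T4),
$$|a_j|=(1+o(1))Dp_j,\qquad\beta_j:=|v_j|/p_j\le CD^{-3}\sqrt{\Omega/d}.\tag{11}$$
Put $X_j=-\varepsilon_jx_1$ and $y_j=v_j\cdot x_\perp/p_j$. Neuron $j$ is inactive exactly when $X_j>D_j+y_j$.

The event $\mathcal G=\{|\xi_\perp|^2\le dD^3\}$ is independent of $(x_0,\xi_1)$ and fails with probability at most $e^{-cD^3}$. On $\mathcal G$, all $|y_j|$ are at most $CD^{-3/2}$. Given $(x_0,\xi_\perp)$, such shifts change the tails and densities of $X_j$ at $D_j$ by factors $1+o(1)$.

It follows that $f=(\sum_ja_jz_j)\cdot\tilde x+o(\sum_j|a_j|p_j)$ in $L^2$. Since $h=\nu e_1-\mathbb E[f\tilde x]=o(1)$,
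$$\sum_ja_jz_j=\nu e_1+o(1),\qquad\sum_j|a_j|p_j=\nu+o(1),\qquad N_\pm=(\nu/2+o(1))D .\tag{12}$$
In particular $|\bar f|\le o(1)+(\nu+o(1))|x_1|$, and $|f-\bar f|=o(1)$ on $\mathcal G$. Because $-\varepsilon_j\xi_1=X_j/\nu+O(1)$ and $\nu<1$,
$$-\varepsilon_j(\xi_1-\bar f)\asymp X_j\qquad\text{when }X_j\ge D/2 .\tag{13}$$
Integrate first over $\xi_1$, and bound the contribution of $\mathcal G^c$ by Hölder's inequality. This gives
$$\omega_{j,1}\asymp\gamma(D_j),\qquad-\varepsilon_j\omega_{j,b}\asymp Dq(D_j),\qquad|\omega_j|\le C\gamma(D_j),\tag{14}$$
where the subscripts denote the first and the bias coordinates. The constants in (14) do not depend on $C_1$ or $C_2$.

By (T2), $|\omega_j|\le C_3\gamma$ with $C_3$ independent of $C_2$. We set $C_2=16C_3$. Then $|g_j|=O(\gamma)$, and
$$\dot D_j=\frac{2|a_j|}{p_j}\big(\varepsilon_jg_{j,b}-D_jg_{j,1}\big)=-2D^2\big(h_1-\omega_{j,1}+o(\gamma)\big).\tag{15}$$
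So the $D_j$ have bounded speed. By (11), the $p_j$ cannot vanish in finite time.

*Condition (T1).* The bound on $N$ is strict by (12), and $L$ is nonincreasing. The last term of (9) equals
$$2\sum_j|a_j|p_j\,\mathbb E\big[-\varepsilon_j\chi\,(X_j-D_j-y_j)_+\big]\ge c_4q(D)$$
for a constant $c_4>0$. With $\eta_0=c_4q(D_0)/2$, this forces $D>D_0$.

*Condition (T2).* Suppose $D(D_j-D_l)=C_1$. Then $\gamma(D_l)/\gamma(D_j)=e^{C_1/\nu^2}+o(1)$. For large $C_1$, (14) gives $\omega_{l,1}-\omega_{j,1}\ge c\gamma$. By (15), the derivative of $D(D_j-D_l)$ is at most $-cD^3\gamma+O(D\gamma)<0$.

*Condition (T3).* Let $Q_j=\mathbb E[\tilde x\tilde x^\top;z_j\cdot\tilde x<0]$. The fourth-moment bound gives $\|Q_j\|=o(1)$. Differentiating $h$,
$$\dot h=-2\sum_j(I-Q_j)(a_j^2I+z_jz_j^\top)(h-\omega_j),$$
and hence
$$\tfrac d{d\tau}|h|\le-N\big(|h|-4C_3\gamma\big).\tag{16}$$
Meanwhile $|\frac d{d\tau}\log\gamma|=O(D^3\gamma)=o(1)$. So $|h|/\gamma$ strictly decreases when it equals $C_2$.

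*Condition (T4).* We have $\dot V=4\mathbb E[\psi H]$, where $H=\sum_ja_j\sigma_j'\,v_j\cdot x_\perp$. Let $\mathcal F_j$ be the event that $X_j$ lies between $D_j$ and $D_j+y_j$. On this event $z_j$ and $\bar z_j$ have different activations.

Replacing each $\sigma_j'$ in $H$ by $\sigma'(\bar z_j\cdot\tilde x)$ gives a function orthogonal to $\xi_1-\bar f$. Therefore
$$\mathbb E[(\xi_1-\bar f)H]=\sum_j|a_j|p_j\,\mathbb E\big[\varepsilon_j(\xi_1-\bar f)|y_j|;\mathcal F_j\big].$$
Also $f-\bar f=H-H'$ with $|H'|\le\sum_j|a_j|p_j|y_j|1_{\mathcal F_j}$, so $-(f-\bar f)H\le H'^2/4$. By Cauchy–Schwarz and (12),
$$\dot V\le4\sum_j|a_j|p_j\,\mathbb E\Big[|y_j|\big(\varepsilon_j(\xi_1-\bar f)+C|y_j|\big);\mathcal F_j\Big].$$

On $\mathcal G\cap\mathcal F_j$ the integrand is at most $-cD|y_j|$, by (13). On $\mathcal G\cap\{x_{0,1}=-\varepsilon_j\}$, the probability of $\mathcal F_j$ given $(x_0,\xi_\perp)$ is at least $cDq|y_j|$. Since $\mathcal G$ is symmetric in $\xi_\perp$, we have $\mathbb E[y_j^2;\mathcal G\mid x_0]\ge\nu^2\beta_j^2/2$. So $\mathcal G$ contributes at most $-c\gamma\beta_j^2$ to the $j$-th expectation.

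After integration over $\xi_1$, the complement contributes at most $C\,\mathbb E[y_j^2(1+|y_j|);\mathcal G^c]\le C\beta_j^2e^{-cD^3}$, which is negligible. With (11), we obtain $\dot V\le-cD\gamma V$. The logarithmic derivatives of $N$ and of each $a_j^2$ are only $O(\gamma)$. Hence $\dot\Omega\le-cD\gamma\Omega$, and the trap is invariant.

*Convergence.* By (14), all neurons with $\varepsilon_jh_b\ge0$ have $|g_j|\ge cDq$. These include a full sign class, so $-\dot L\ge cq(D)^2$ by (12). Thus $\int q(D)^2\,d\tau<\infty$. Since $D$ has bounded speed, $D\to\infty$. Then (12) gives $f\to\nu x_1$. ∎

#### A.6.3 Entering the trap

*Proof of Theorem 4.4.* We first show that each solution in Lemma A.6 satisfies (T1)–(T4) strictly at some time. Conditions (T2) and (T4) are trivial for it, and (T1) holds strictly at all large times.

The derivation of (12)–(14) and (16) used (T3) only through $h=o(1)$, which holds here. Suppose $|h|\ge8C_3\gamma$ at all large times. Then (16) makes $|h|$ decay exponentially, and $|g_\pm|\le2|h|$ is integrable. So $N$ is bounded, contradicting $N\asymp D\to\infty$. Hence (T3) holds strictly at arbitrarily large times.

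The symmetric states with $\hat z^\circ_+\in U_+$, $D\ge D_*$ and $c\le N^\circ\le3N_1$ form a compact set on which $L<1$. By continuous dependence and a finite cover, there is a constant $S$ such that each of them satisfies (T1)–(T4), with a uniform margin, at some time in $[0,S]$.

Apply Lemma A.5 with this $S$ and a small constant $\eta$. By Lemma A.6, its symmetric solution lies in this compact set at time $\tau_*$. The quantities $D_j,N,h,L$ of the actual network are within $C\eta$ of their symmetric counterparts. So the network satisfies (T1)–(T3) at some time in $[\tau_*,\tau_*+S]$. On this interval $a_j^2\ge c/m$, by (7) and $|g_j|\le1$. Then (8) gives
$$\Omega\le C\,dm\,n_0^{c}\le\sigma_{init}^{c'}<1,$$
provided the exponent in $\sigma_{init}\le(md)^{-C}$ is large enough. The network therefore enters the trap, and $f\to\nu x_1$.

It remains to bound the LDR for $\tau\ge\tau_*$. At all such times $p_j>0$, $D_j>1/2$, and the sum of $|a_j|p_j$ over each sign class is $\asymp1$. Before entry this follows from closeness to the symmetric solution, and afterwards from (11) and (12). Put $\beta=\max_j\beta_j$. Then
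$$|\nabla_\perp f|\le C\beta,\qquad\partial_1f\ge\sum_{j:\,\varepsilon_jx_1\ge0}|a_j|p_j\,(1-4y_j^2).$$
Markov's inequality and Lemma A.2 give $LDR\ge1-C\beta^2$, with $\beta$ maximized over the outputs. Before entry, $\beta^2\le CmV\le C\sigma_{init}^{c'}$. After entry, (11) gives the same bound and shows that $\beta\to0$. Theorem 4.2 covers $\tau\le\tau_*$. ∎

### A.7 Proof of Theorem 4.5

**Step 1: a non-local direction that grows faster.** Let the coordinates of $x_0$ be the $d_1=2^k-1$ nonconstant characters of a uniform point of $\{\pm1\}^k$. They are uniform and pairwise independent. Put $\delta=2^{1-k}$. Define $Y$ to be

- $0$ where $x_{0,1}=1$;
- $-2$ at one point with $x_{0,1}=-1$;
- $2\delta/(1-\delta)$ at the remaining points.

Then $Y$ is orthogonal to $1$ and to $x_{0,1}$. Hence $Y=\mu v\cdot x_{0,\perp}$ for a vector with $|v|^2=2\delta/(\mu^2(1-\delta))$.

Write $D=D_*$, $\zeta=(D-\mu)/\nu$ and $\ell_\delta=\sqrt{1+|v|^2}$. Let $z_\delta$ be the unit vector along $(1,v,D)$. By (1), $K(z_\delta)=\nu P_\delta/\sqrt{\ell_\delta^2+D^2}$, where
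$$2P_\delta=\Phi\Big(\frac{\zeta+2\mu/\nu}{\ell_\delta}\Big)+\delta\,\Phi\Big(\frac{\zeta-2/\nu}{\ell_\delta}\Big)+(1-\delta)\,\Phi\Big(\frac{\zeta+2\delta/(\nu(1-\delta))}{\ell_\delta}\Big).$$
The resulting formula for $K(z_\delta)$ is smooth in $\delta$ and equals $K_*$ at $\delta=0$.

We now let $\nu\to0$, with absolute implied constants. Lemma A.3 gives $1<D<\sqrt3$. Criticality of $D$ reads
$$\phi(\zeta)+\phi(\zeta+2\mu/\nu)=2\nu DP_0/(1+D^2).$$
Thus $\phi(\zeta)\asymp\nu$, $\zeta\asymp\sqrt{\log(1/\nu)}$ and $\Phi(-\zeta)\asymp\nu/\zeta$. Differentiating and substituting the criticality relation,
$$(1+D^2)\frac d{d\delta}\log K(z_\delta)\Big|_{\delta=0}=2D-\frac{1+\nu\zeta D}{\mu^2}-(1+D^2)\frac{\Phi(\zeta)}{1+\Phi(\zeta)}+O(e^{-1/\nu^2}).$$
Insert $D=1+\nu\zeta+O(\nu^2)$. The terms of order 1 and $\nu\zeta$ cancel, leaving
$$(1+\nu\zeta)\frac{\Phi(-\zeta)}{1+\Phi(\zeta)}+O(\nu^2\zeta^2).$$
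This is positive for small $\nu$.

Fix such a $\nu$, and then fix $k$ so large that $K(z_\delta)=K_*+3\eta$ with $\eta>0$. For $d\ge d_1$, append independent uniform bits. This leaves $K(z_\delta)$ unchanged, and Assumption 4.1 holds with $\Lambda=\max(d_1,3)$.

**Step 2: non-local neurons dominate.** Since $r>0$, a given neuron is positive and starts with direction within $\eta$ of $z_\delta$ with probability at least $e^{-Cd}$. So with the stated probability, some positive neuron starts with $K(\hat z_j)\ge K_*+2\eta$.

Under the surrogate flow, $\hat z_j$ follows gradient ascent of $\varepsilon_jK$ on the sphere. Hence $\varepsilon_jK(\hat z_j)$ increases to a limit, and $\nabla K(\hat z_j)-K(\hat z_j)\hat z_j\to0$. Also $\frac d{d\tau}\log a_j^2=4\varepsilon_jK(\hat z_j)$.

Neurons whose limit is at most $K_*+\eta$ therefore carry a vanishing fraction of $N$. All others eventually have $|v_j|\ge\eta|a_j|$, because $K$ is 1-Lipschitz and $|K(\bar z)|\le K_*|\bar z|$. For all large $\tau$,
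$$\mathbb E[\xi_1\,x_\perp\cdot\nabla_\perp f]=\sum_ja_j\,v_j\cdot\nabla_vK(\hat z_j)=\sum_j\varepsilon_jK(\hat z_j)|v_j|^2+o(N)>\tfrac12K_*\eta^2N .\tag{17}$$
By Cauchy–Schwarz, $\mathbb E|\nabla_\perp f|^2\ge K_*^2\eta^4N^2/(4d)$. Since $|\nabla f|\le N$,
$$1-LDR(\theta,\{1\})\ge c_d:=K_*^2\eta^4/(4d).$$

Finally, as the initialization is scaled to zero, the rescaled true flow converges to the surrogate flow on bounded time intervals. Both ends of (17) are continuous and 2-homogeneous in the parameters. At each fixed large $\tau$ the strict inequality therefore passes to the true flow, and so does the bound on the LDR. ∎
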